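# A Short Convergence Proof for the Generalized Krylov Subspace Method with Gradient-Driven Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-driven denoisers turn compressed sensing MRI reconstruction into a smooth nonconvex minimization problem. Hong, Villa, and Fessler solved this problem with a generalized Krylov subspace method (GKSM), for which they established descent, criticality of cluster points, and explicit rates under the Kurdyka–Łojasiewicz (KL) inequality. We give a shorter, self-contained proof of these results with no loss in the constants. An orthogonality relation gives the eigenvalues of the Hessian estimate. A single gradient identity gives both the decrease of the cost and the subgradient bound. Bernoulli's inequality then gives the sublinear rate in one line, without the customary distinction between fast and slow iterations.

## I. Introduction

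Compressed sensing shortens a magnetic resonance imaging (MRI) scan by collecting only part of k-space and relying on an image prior for the rest. When the prior is a gradient-driven denoiser [2], [3], the image is found by solving

$$\min_{x\in\mathcal C}\ F(x)=h(x)+f(x),\qquad h(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$

Here $A$ is the forward model, $y$ is the data, $\mathcal C\subseteq\mathbb C^N$ is closed and convex, and the learned energy $f$ is smooth but need not be convex.

Hong et al. [4] treated (1) with a quasi-Newton proximal method. Hong, Villa, and Fessler [1] made its iterations cheaper by confining them to a growing subspace, which yields GKSM. Their convergence results [1, Theorems 1 and 2] rest on four lemmas, two of them imported from [4]. We prove both theorems without using any of those lemmas. The simplifications are these:

- **Hessian bound.** We compute the eigenvalues of the Hessian estimate exactly and bound them by the sum and product of the roots of a quadratic. No matrix is inverted and no rank-one term is estimated.
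- **One-step estimates.** Integrating one identity gives descent, and its endpoint value gives the subgradient bound. No separate majorization or strong convexity lemma is needed.
- **Rates.** One inequality, valid at every iteration, telescopes to the sublinear rate. There is no threshold, no partition of the iterations, and no comparison of competing bounds.

Section II reviews earlier proofs, and Section III recalls GKSM. Section IV states the results, and Section V tests their hypotheses on small examples. The whole proof is in Appendices A–D.

## II. Preliminaries on KL-Based Convergence Proofs

This section describes the closest earlier arguments and what we take from them.

Attouch and Bolte [5] and Attouch et al. [6] developed the standard outline: show that each step decreases the cost sufficiently, bound a subgradient by the step length, and apply the KL inequality. Chouzenoux et al. [7] and Frankel et al. [8] adapted it to variable metrics. Both [1] and the present paper follow this outline. For the cost gaps $F_k$ and the KL exponent $t$, it leads to

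$$F_{k+1}^{2t}\le\gamma\,(F_k-F_{k+1}). \tag{2}$$

The delicate range is $t>1/2$, where the classical plan is to telescope $F_k^{1-2t}$. The mean value theorem then produces a power of $F_k$, whereas (2) controls a power of $F_{k+1}$. Frankel et al. [8, Theorem 4] and Bento et al. [9, Theorem 2] therefore argue separately according to whether $F_{k+1}/F_k$ exceeds a threshold. The proof in [1, Appendix B] counts the iterations of each kind and compares the two resulting bounds for large $k$. Nesterov [10] and Liao and Zheng [11, Lemma 9] obtain explicit bounds for the same recurrence through logarithmic estimates. We keep the classical telescoping quantity and bound its increment directly. For $t\le1/2$ the known argument is already immediate, and we use it as in [1] and [12, Lemma B.1].

The Hessian estimate in GKSM descends from the optimally scaled symmetric rank-one update of Osborne and Sun [13] and Wolkowicz [14], with safeguards as in Wang et al. [15]. The bound in [4, Appendix C] passes to the inverse matrix, estimates the scaling from both sides, and controls the rank-one term through a skipping test. Spectra of such updates are studied in [13], [14], so we do not claim the eigenvalue formula as new. Our contribution there is a brief derivation that makes the other estimates unnecessary.

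## III. The Method Under Study

Throughout, $\langle u,v\rangle=\Re(u^{\mathrm H}v)$, and gradients refer to this real inner product. Given a subspace $\mathcal V_k$, a stepsize $\alpha_k>0$, and a Hermitian matrix $B_k\succ0$, GKSM computes

$$x_{k+1}=\arg\min_{x\in\mathcal C\cap\mathcal V_k}\ h(x)+\langle\nabla f(x_k),x\rangle+\frac{1}{2\alpha_k}\langle x-x_k,B_k(x-x_k)\rangle. \tag{3}$$

Write $d_k=x_{k+1}-x_k$. The gradient of the objective in (3) at $x_{k+1}$ is the residual

$$r_k=\nabla h(x_{k+1})+\nabla f(x_k)+B_kd_k/\alpha_k, \tag{4}$$

and first-order optimality reads

$$\langle r_k,z-x_{k+1}\rangle\ge0\qquad\text{for all }z\in\mathcal C\cap\mathcal V_k. \tag{5}$$

The subspaces start from $\mathcal V_1=\operatorname{span}\{A^{\mathrm H}y\}$ and grow by $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{r_k\}$ for $k<K$. For $k>K$ one sets $\mathcal V_k=\mathbb C^N$. The value $K=\infty$ is allowed.

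### A. The Hessian Estimate

Fix $\delta>0$ and $0<\nu_1<1<\nu_2$. Let $s=x_k-x_{k-1}$. Let $m=as+(1-a)(\nabla f(x_k)-\nabla f(x_{k-1}))$, with the least $a\in[0,1]$ for which

$$\nu_1\|s\|^2\le\langle s,m\rangle,\qquad\|m\|^2\le\nu_2\langle s,m\rangle. \tag{6}$$

The scaling $\tau$ of [1, Algorithm 2] is the smaller root of

$$\lambda^2-2\frac{\|s\|^2}{\langle s,m\rangle}\lambda+\frac{\|s\|^2}{\|m\|^2}=0. \tag{7}$$

Put $u=s-\tau m$ and $\rho=\langle u,m\rangle$. If $\rho\le\delta\|u\|\|m\|$, then $B_k=\tau^{-1}I$. Otherwise,

$$B_k=\tau^{-1}I-\frac{uu^{\mathrm H}}{\tau^2\rho+\tau\|u\|^2}. \tag{8}$$

This rule is undefined when $k=1$ or $s=0$, and we then take $B_k=I$.

### B. Discussion

We adopt two conventions from the proofs in [1]. First, the full space is used for all $k>K$. The pseudocode of [1] switches one iteration later, which only renames $K$.

Second, $x_1\in\mathcal C\cap\mathcal V_1$. Since the subspaces are nested, this gives $x_k\in\mathcal C\cap\mathcal V_k$ for every $k$. With any other $x_1$, the inclusion and our arguments hold from $k=2$ onward, so Theorem 2 is unaffected.

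## IV. Convergence Analysis

This section gives a definition, an assumption, two lemmas, and the two theorems. Let $F^*=\inf_{\mathcal C}F$ and $F_{\mathcal C}=F+\iota_{\mathcal C}$, where $\iota_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere. For continuously differentiable $F$, the subdifferential at $x\in\mathcal C$ is the gradient plus the normal cone [16, Chapters 6 and 8]:

$$\partial F_{\mathcal C}(x)=\{\nabla F(x)-r:\ \langle r,z-x\rangle\ge0\ \text{ for all }z\in\mathcal C\}. \tag{9}$$

A point $x$ is critical if $0\in\partial F_{\mathcal C}(x)$.

**Definition 1** (KL inequality). $F_{\mathcal C}$ satisfies the KL inequality at $x^*\in\mathcal C$ with exponent $t\in[0,1)$ if there are $c,\eta>0$ and a neighborhood $\mathcal U$ of $x^*$ such that

$$(F(x)-F(x^*))^t\le c(1-t)\operatorname{dist}\big(0,\partial F_{\mathcal C}(x)\big) \tag{10}$$

whenever $x\in\mathcal U\cap\mathcal C$ and $0<F(x)-F(x^*)<\eta$. This corresponds to the desingularization function $\varphi(s)=cs^{1-t}$.

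**Assumption 1.** The function $f$ is bounded below and differentiable, and $\nabla f$ is $L$-Lipschitz.

**Lemma 1** (Spectrum of $B_k$). *For every $k$, $\ \frac{\nu_1}{2}I\preceq B_k\preceq2\nu_2I$.*

From now on, $\underline\eta$ and $\overline\eta$ are any positive constants with $\underline\eta I\preceq B_k\preceq\overline\eta I$ for all $k$. Lemma 1 shows that they exist.

**Lemma 2** (One step). *Under Assumption 1, for every $k$,*

$$F(x_k)-F(x_{k+1})\ge(\underline\eta/\alpha_k-L/2)\,\|d_k\|^2, \tag{11}$$

$$\|\nabla F(x_{k+1})-r_k\|\le(L+\overline\eta/\alpha_k)\,\|d_k\|. \tag{12}$$

**Theorem 1** (Descent, $K\le\infty$). *Let Assumption 1 hold, and let $\upsilon$ satisfy*

$$0<\upsilon\le\underline\eta/\alpha_k-L/2\qquad\text{for all }k. \tag{13}$$

*Then, for every $k$,*

$$F(x_{k+1})\le F(x_k)\qquad\text{and}\qquad\Delta_k:=\min_{j\le k}\|d_j\|^2\le\frac{F(x_1)-F^*}{\upsilon k}.$$

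*Moreover, $\|x_{k+1}-x_k\|\to0$.*

**Theorem 2** (Rates, $K<\infty$). *In the setting of Theorem 1, let $K<\infty$ and $\kappa:=\sup_k(L+\overline\eta/\alpha_k)<\infty$.*

*(a) $\|x_{k+1}-x_k\|\to0$, and every cluster point of $\{x_k\}$ is critical.*

*(b) Suppose that $x_k\to x^*$ and that Definition 1 holds at $x^*$. Put $F_k=F(x_k)-F(x^*)$, fix any $\gamma\ge c^2(1-t)^2\kappa^2/\upsilon$, and take a ball $\mathcal B(x^*,\Lambda)\subseteq\mathcal U$ with $\Lambda>0$. Every sufficiently large $K'>K$ satisfies*

$$x_k\in\mathcal B(x^*,\Lambda)\quad\text{and}\quad0\le F_k<\eta\qquad\text{for all }k\ge K'. \tag{14}$$

*Take any $K'>K$ satisfying (14) and any $k\ge K'$, and put $n=k-K'+1$. Then either $F_{k+1}=0$ or the following bounds hold.*

1. *If $t=0$, then $F_{k+1}\le\big(F_{K'}-n/\gamma\big)_+$.*

2. *If $t\in(0,\frac12]$, then*
$$F_{k+1}\le\Big(1-\frac{F_{K'}^{2t-1}}{F_{K'}^{2t-1}+\gamma}\Big)^{n}F_{K'}.$$

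3. *If $t\in(\frac12,1)$, then*
$$F_{k+1}\le\big(F_{K'}^{1-2t}+qn\big)^{\frac1{1-2t}}\qquad\text{for every }\ 0<q\le q_*:=\frac{2t-1}{\gamma+F_{K'}^{2t-1}}.$$

These statements contain [1, Theorems 1 and 2], as the following comparison shows.

- **Stepsizes.** In [1], $\alpha_k<2\underline\eta/(\underline\eta+L)$ and $\upsilon=\min_k\{\underline\eta/\alpha_k-(\underline\eta+L)/2\}$. This $\upsilon$ satisfies (13). So does $\underline\eta/2$, even when the minimum is not attained.
- **The constant $\gamma$.** In [1], $\gamma=\max_k[c(L\alpha_k+\overline\eta)]^2/(\upsilon(1-t)^2\alpha_k^2)=c^2\kappa^2/(\upsilon(1-t)^2)$. This value is admissible because $0<1-t\le1$. Its finiteness is the hypothesis $\kappa<\infty$, which [1] also uses to prove criticality.
- **The constant $q$.** In [1], $q$ equals $q_\sigma=(t-\frac12)(1-\sigma)^{2t}/\gamma$ with $\sigma\in(0,1)$. Since $F_k\to0$, we may choose $K'$ with $F_{K'}^{2t-1}\le\gamma$. Then $q_*\ge(t-\frac12)/\gamma>q_\sigma$ for all $\sigma$ simultaneously. If instead $K'$ is prescribed, then $q_\sigma\le q_*$ for all $\sigma$ close enough to $1$.
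- **The limit value.** In [1], $x^*$ denotes a minimizer, so $F(x^*)=F^*$. Theorem 2 allows any limit point.

The proof also gives two improvements. First, the lower bound $\nu_1/2$ in Lemma 1 is independent of $\delta$. The bound in [4] is $\delta\nu_1/(1+\delta)$, and the experiments in [1] use $\delta=10^{-8}$.

Second, when $\mathcal C=\mathbb C^N$, Theorem 2 also holds for $K=\infty$, a case for which [1] gives no rate. The reason is the "lucky breakdown" familiar from linear Krylov methods [17]. The nested subspaces are constant beyond some index $K_0$, so $r_k\in\mathcal V_k$ for $k>K_0$. Taking $z=x_{k+1}-r_k$ in (5) gives $r_k=0$, and hence (5) holds for all $z\in\mathcal C$. This is the only consequence of $K<\infty$ used in Appendix D, so $K_0$ can replace $K$. We give no bound on $K_0$.

## V. Examples

The following examples are not part of the proof. They show that three conditions left implicit in [1] cannot simply be dropped. All three are unconstrained.

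### A. The Starting Point

Let $f=0$, $A=\operatorname{diag}(1,2)$, $y=(1,2)^{\mathrm T}$, and $x_1=(1,1)^{\mathrm T}$. Then $x_1$ is the unique minimizer, and it lies outside $\mathcal V_1=\operatorname{span}\{(1,4)^{\mathrm T}\}$. Hence $F(x_2)>F(x_1)$.

### B. Vanishing Stepsizes

Let $N=1$, $f(x)=\frac12|x-1|^2$, and $A=y=\sqrt{M-1}$ with $M>1$. Then $B_k=1$, so we may take $L=\underline\eta=1$ and $\overline\eta=2$. The iteration is

$$x_{k+1}-1=\frac{1-\alpha_k}{1+(M-1)\alpha_k}\,(x_k-1).$$

If $\alpha_k=2^{-k}$ and $x_1\ne1$, the iterates converge to a point other than the only critical point, $1$. Thus Theorem 2(a) can fail when $\kappa=\infty$.

### C. The Choice of $K'$ and $\sigma$

In the same problem let $\alpha_k=\frac12$, so that $F_{k+1}=F_k/(M+1)^2$. Since $|\nabla F|=\sqrt{2MF}$, Definition 1 holds with $t=5/8$, $c=8/3$, $\eta=(2M)^4$, and $\mathcal U=\mathbb C$. The constants $\gamma$ and $q_\sigma$ of [1] do not depend on $M$.

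Choose $x_1$ so that $F_{K'}=M^4$, and choose $\Lambda$ so large that (14) holds. The third rate with $q=q_\sigma$ would imply $M^4/(M+1)^2\le q_\sigma^{-4}$, which is false for large $M$. Thus either $K'$ or $\sigma$ may be prescribed, as in Section IV, but not both.

## VI. Conclusion

The convergence theory of GKSM follows from an orthogonality relation, a gradient identity, and Bernoulli's inequality. The resulting proof retains the conclusions and constants of [1]. It also permits larger stepsizes and removes the auxiliary parameter $\sigma$ from the sublinear rate.

## Appendix A: Proof of Lemma 1

The case $B_k=I$ is clear. Otherwise, let $\tau\le\tau'$ be the roots of (7). They are real by the Cauchy–Schwarz inequality, and positive because their sum and product are. By (6),

$$\tau+\tau'=\frac{2\|s\|^2}{\langle s,m\rangle}\le\frac2{\nu_1},\qquad\frac1\tau+\frac1{\tau'}=\frac{2\|m\|^2}{\langle s,m\rangle}\le2\nu_2.$$

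So $1/\tau$ and $1/\tau'$ lie in $[\nu_1/2,\,2\nu_2]$, and it suffices to show that (8) has no other eigenvalue. The sum and product of the roots give

$$\langle s-\tau m,\ s-\tau'm\rangle=\|s\|^2-2\|s\|^2+\|s\|^2=0,$$

that is, $\langle u,s\rangle=\tau'\rho$. The matrix (8) acts as $1/\tau$ on $\{v:u^{\mathrm H}v=0\}$. Since $\rho>0$ in (8), its eigenvalue on $u$ is

$$\frac{\rho}{\tau\rho+\|u\|^2}=\frac{\rho}{\langle u,\tau m+u\rangle}=\frac{\rho}{\langle u,s\rangle}=\frac1{\tau'}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

By (4), for $\theta\in[0,1]$,

$$g(\theta):=\nabla F(x_k+\theta d_k)-r_k=\big[\nabla f(x_k+\theta d_k)-\nabla f(x_k)\big]-\frac{B_kd_k}{\alpha_k}-(1-\theta)A^{\mathrm H}Ad_k.$$

The bracket has norm at most $L\theta\|d_k\|$. Setting $\theta=1$ gives (12). Taking $z=x_k$ in (5) gives $\langle r_k,d_k\rangle\le0$. Since $A^{\mathrm H}A\succeq0$, it follows that

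$$F(x_{k+1})-F(x_k)=\int_0^1\langle r_k+g(\theta),d_k\rangle\,d\theta\le\int_0^1\big(L\theta-\underline\eta/\alpha_k\big)\|d_k\|^2\,d\theta,$$

which is (11). $\blacksquare$

## Appendix C: Proof of Theorem 1

By (11) and (13), $\upsilon\|d_j\|^2\le F(x_j)-F(x_{j+1})$, so the cost is nonincreasing. Summation gives

$$\upsilon k\Delta_k\le\upsilon\sum_{j\le k}\|d_j\|^2\le F(x_1)-F^*<\infty.$$

This bounds $\Delta_k$ and shows that $d_k\to0$. $\blacksquare$

## Appendix D: Proof of Theorem 2

For $k>K$, inequality (5) holds for all $z\in\mathcal C$.

**(a)** Theorem 1 gives $d_k\to0$. If $x_{k+1}\to\bar x$ along a subsequence, then $\bar x\in\mathcal C$, and $r_k\to\nabla F(\bar x)$ along it by (12). Passing to the limit in (5) gives $\langle\nabla F(\bar x),z-\bar x\rangle\ge0$ for all $z\in\mathcal C$. By (9), $\bar x$ is critical.

**(b)** By Theorem 1 and continuity, $F_k$ decreases to $0$, so (14) holds for all large $K'$. Assume $F_{k+1}>0$ and let $K'\le j\le k$, so that $0<F_{j+1}\le F_j\le F_{K'}$. By (5) and (9), $\nabla F(x_{j+1})-r_j\in\partial F_{\mathcal C}(x_{j+1})$. Hence (10), (12), and (11) give

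$$F_{j+1}^{2t}\le c^2(1-t)^2\kappa^2\|d_j\|^2\le\gamma(F_j-F_{j+1}). \tag{15}$$

With $p=2t-1$ and $\omega_j=F_{j+1}/F_j$, dividing by $F_j$ gives $\omega_jF_{j+1}^p\le\gamma(1-\omega_j)$. Equivalently,

$$1-\omega_j\ge\frac{F_{j+1}^p}{\gamma+F_{j+1}^p}. \tag{16}$$

1. If $t=0$, sum (15) over the $n$ values of $j$.

2. If $t\in(0,\frac12]$, then $F_{j+1}^p\ge F_{K'}^p$, so (16) gives $\omega_j\le1-F_{K'}^p/(\gamma+F_{K'}^p)$. Multiply over $j$.

3. If $t\in(\frac12,1)$, then $0<p<1$. Bernoulli's inequality $1-\omega^p\ge p(1-\omega)$ and (16) give
$$F_{j+1}^{-p}-F_j^{-p}=\frac{1-\omega_j^p}{F_{j+1}^p}\ge\frac{p(1-\omega_j)}{F_{j+1}^p}\ge\frac{p}{\gamma+F_{j+1}^p}\ge q_*\ge q.$$
Summing over $j$ yields $F_{k+1}^{-p}\ge F_{K'}^{-p}+qn$, which is the third bound. $\blacksquare$
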